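# A Look-Ahead Greedy Algorithm with 2q Sensors Matches the Best q of Many Gaussian Candidates, and the Factor Two Is Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well greedy algorithms can solve the steady-state Kalman filter sensor selection problem when the $N$ candidate sensors have i.i.d. centered Gaussian measurement vectors and independent unit-variance noises. A greedy algorithm here is any rule that repeatedly adds the candidate with the best score. Fix $p\ge q$ and $\varepsilon>0$, and let $N\to\infty$. We construct a look-ahead score such that, for every linear system and with high probability, the $p$ chosen sensors are at least as good as the best $q$ among $N^{(p-q+1)/q-\varepsilon}$ candidates. The exponent is exact: against $N^{(p-q+1)/q+\varepsilon}$ candidates, every greedy algorithm loses a power of $N$ on a stable system that depends on $N$. In particular, $2q$ greedily chosen sensors match the best $q$ of the same candidates, and $2q-2$ do not suffice. The usual myopic score is much weaker. On some stable systems, again depending on $N$, it can choose $N^{1/20}$ sensors and still lose a factor $N^{1/20}$ to two sensors taken at random. The positive result rests on a dimension-free reverse maximal inequality for Gaussian measure. We do not show that the look-ahead score can be evaluated in polynomial time.

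## I. INTRODUCTION

A Kalman filter can usually use only a few of the sensors on offer, and the standard way to choose them is one at a time. Zhang, Ayoub and Sundaram [2] proved that the steady-state selection problem is NP-hard, and found that the greedy algorithm nevertheless does well in simulations. Ye, Woodford, Roy and Sundaram [3] ruled out every polynomial-time constant-factor approximation unless P = NP. They also gave examples on which the greedy algorithm is arbitrarily bad. Worst-case analysis therefore says little about typical sets of candidates.

Liu [1] asked which parameters govern the performance of the greedy algorithm, and singled out the number $|Q|$ of candidates. In the simulations of [1], four sensors are chosen for random five-state systems. The mean ratio of greedy cost to optimal cost rises from 2.7 to 5.0 to 9.3 as $|Q|$ goes from 10 to 20 to 30. This raises a question: is the loss from a growing catalogue caused by the particular score, or by choosing sensors one at a time?

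In this paper we answer the question for Gaussian candidates. The system and the covariance of the candidates are arbitrary. Write $N=|Q|$ and

$$\kappa=\frac{p-q+1}{q}.$$

The contribution has three parts.

First, we give a greedy algorithm with a look-ahead score. For fixed $p\ge q$ and large $N$, its $p$ sensors are, with high probability, at least as good as the best $q$ among $N^{\kappa-\varepsilon}$ candidates. So $p=2q$ matches exhaustive search over the same candidates. If $q$ also grows, $(2+o(1))q$ sensors suffice as $N/q\to\infty$. The bounds involve no system parameter, not even the dimension. They also hold when each candidate must be accepted or rejected on arrival. The score is defined by a backward recursion and may be expensive to evaluate.

Second, we show that no score improves the exponent $\kappa$. For fixed $q\ge2$ and $p\le 2q-2$, there is a stable system on which every greedy algorithm has performance ratio at least a power of $N$.

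Third, we show that the usual myopic score can fail even with $N^{1/20}$ sensors against an optimum that uses two. The systems in both negative results depend on $N$.

Section II formulates the problem and Section III reviews existing bounds. Section IV proves the upper and lower bounds, Section V treats the myopic score, and Section VI concludes. Three lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

Consider the system and sensors

$$x_{k+1}=Ax_k+\omega_k,\qquad y^i_k=c_i^Tx_k+v^i_k .$$

The state lies in $\mathbb R^n$ and $\omega_k$ has covariance $W$. All noises are white, Gaussian and mutually independent, and each $v^i_k$ has variance one. The measurement vectors are

$$c_i=\Psi g_i,\qquad i=1,2,\dots,$$

where $\Psi\in\mathbb R^{n\times d}$ is fixed and the $g_i$ are independent with the standard Gaussian law $\gamma$ on $\mathbb R^d$. Thus $c_i$ has an arbitrary, possibly singular, covariance. The candidate set is $Q=\{1,\dots,N\}$.

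Write $R[g]=\Psi gg^T\Psi^T$. The information matrix of a set $S$ is $R(S)=\sum_{i\in S}R[g_i]$. For $R\succeq0$ define

$$\Sigma_0=0,\qquad \Sigma_{k+1}=W+A\Sigma_k(I+R\Sigma_k)^{-1}A^T,\qquad J(R)=\lim_{k\to\infty}\operatorname{tr}\Sigma_k\in[0,\infty].$$

Under the usual stabilizability and detectability conditions, $J(R)$ is the trace of the steady-state a priori error covariance [4]. In all cases $J$ is a Borel function, and

$$R\preceq R'\ \Longrightarrow\ J(R)\ge J(R'). \tag{1}$$

We write $J(S)$ for $J(R(S))$. The benchmark is

$$J_q^*(L)=\min\{J(S):S\subseteq\{1,\dots,L\},\ |S|=q\},\qquad L\ge q.$$

The performance ratio of [1] is $J(S)/J^*_q(N)$, with $|S|=q$.

**Definition 1.** A *greedy algorithm* makes $p\le N$ steps. At each step it selects the unselected member of $Q$ with the smallest score. The score is a Borel function of the candidate and of the sensors already selected. It may depend on $A,W,\Psi,N,p,q$, but not on the other candidates. Ties are broken by independent uniform labels, attached to the candidates at the start.

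The *myopic algorithm* of [1], [2] uses the score $J(S\cup\{i\})$. A *one-pass algorithm* sees the candidates in order, accepts or rejects each irrevocably, and accepts at most $p$.

"With high probability" means with probability tending to one as $N\to\infty$. We write $\mathrm{Bin}(N,\lambda)$ for a binomial variable.

## III. EXISTING BOUNDS ON GREEDY PERFORMANCE

### A. Submodularity

Shamaiah, Banerjee and Vikalo [5] obtained the factor $1-1/e$ for a one-step log-determinant criterion. The steady-state cost lacks the required diminishing returns [2]. Approximate forms of that property give bounds for mean-square error [6], [7], and [7] also considers random measurement vectors. These bounds depend on conditioning or on signal-to-noise ratios. For static estimation, Mussmann [8] showed that the worst-case myopic ratio is linear in the largest prior signal-to-noise ratio of a sensor.

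### B. Stable systems

If $A$ is stable, every selection has cost between $\operatorname{tr}W$ and the finite no-sensor cost. This comparison underlies the ratio bounds of [2] and [1]. It also shows that the ratio is bounded for a fixed stable system with $W\ne0$. Lower bounds that grow with $N$ must therefore use stable systems that depend on $N$.

### C. Related ideas

Calle and Bopardikar [9] use matrix concentration to bound the error of randomly sampled sensors. We compare instead with the best subset, which can be far from typical.

Definition 1 follows the adaptive priority algorithms of Borodin, Nielsen and Rackoff [10]. Lemma 1 below is a Gaussian analogue, for sets, of Stein's reverse weak-type inequality [11], whose constant depends on the dimension. Its proof uses standard semigroup calculus [12]. A related problem, the sampling of small sets by random subspaces, is studied by Klartag and Regev [13]. The separation of slow from fast modes, used in Lemma 4, also drives the examples in [3].

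## IV. OUR CONTRIBUTION

### A. Proposed greedy algorithm

Fix $\lambda\in(0,1/6]$. Put $J_0=J$ and

$$J_{m+1}(R)=\min\bigl\{\theta\in[0,\infty]:\ \gamma\{g:J_m(R+R[g])\le\theta\}\ge\lambda\bigr\}. \tag{2}$$

Thus $J_m(R)$ is the cost that can be reached from $R$ in $m$ further steps, if every step finds a sensor in the best $\lambda$-fraction. By induction each $J_m$ is Borel and satisfies (1). It follows that $J_{m+1}\le J_m$.

> **Algorithm 1 (look-ahead greedy).** Start with $S=\emptyset$. For $m=p-1,p-2,\dots,0$, add the $i\in Q\setminus S$ that minimizes $J_m(R(S)+R[g_i])$.
>
> *One-pass version.* For each $m$, accept instead the next candidate that satisfies
> $$J_m(R(S)+R[g_i])\le J_{m+1}(R(S)). \tag{3}$$

If all $p$ selected sensors satisfy (3), the final cost is at most the deterministic number $J_p(0)$. We will show that $q$ sensors almost never do better than this number.

### B. Upper bound

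The Ornstein–Uhlenbeck semigroup is

$$U_tf(x)=\int f\bigl(e^{-t}x+\sqrt{1-e^{-2t}}\,g\bigr)\,d\gamma(g).$$

Put

$$\ell=\ln(1+1/\lambda),\qquad \Lambda=\frac{1}{128\,\lambda\,\ell\,(3+\ln4\ell)} .$$

**Lemma 1 (reverse maximal inequality).** *In every dimension, if $B$ is a Borel set with $\gamma(B)\le\lambda\le1/6$, then*

$$\gamma\{x:\ U_t1_B(x)>\lambda\text{ for some }t>0\}\ \ge\ \Lambda\,\gamma(B).$$

The proof is in Appendix A. It is essential that $t$ may depend on $x$. The next lemma, proved in Appendix B, describes what a greedy step can find.

**Lemma 2.** *Consider any greedy algorithm.*

*(a) Suppose that at each step a threshold is fixed, depending on the earlier choices, such that the set of $g$ with score at most the threshold has $\gamma$-measure at least $\lambda$. Then all $p$ selected sensors meet their thresholds, except with probability at most $\mathbb P(\mathrm{Bin}(N,\lambda)<p)$.*

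*(b) Let $\mathcal B\subseteq(\mathbb R^d)^p$ be Borel and let $1\le q\le p$. Suppose that fixing the first $q-1$ vectors always leaves a section of Gaussian measure at most $\delta$. Then the selected sequence lies in $\mathcal B$ with probability at most*

$$(2N)^{p-q+1}\delta+\mathbb P(\mathrm{Bin}(N,1/2)<p).$$

*Part (b) also holds for one-pass algorithms, if a short output is padded with fresh Gaussian vectors.*

Fix $\theta<\infty$ and let $\mathcal A_m=\{R:J_m(R)\le\theta\}$. These sets increase with $m$ and are closed under adding positive semidefinite matrices. By (2),

$$R\in\mathcal A_{m+1}\iff\gamma\{g:R+R[g]\in\mathcal A_m\}\ge\lambda. \tag{4}$$

The following lemma says that a single sensor is rarely worth many greedy steps.

**Lemma 3.** *If $R\notin\mathcal A_m$ and $0\le j\le m$, then $\gamma\{g:R+R[g]\in\mathcal A_{m-j}\}\le\Lambda^{-j}$.*

**Proof.** Let $B_i=\{g:R+R[g]\in\mathcal A_i\}$. By (4), $\gamma(B_i)<\lambda$ for $i<m$. If $a^2+b^2=1$, then

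$$R[ax+bg]\preceq R[ax+bg]+R[bx-ag]=R[x]+R[g]. \tag{5}$$

Suppose that $U_t1_{B_i}(x)>\lambda$. Apply (5) with $a=e^{-t}$. It shows that $R+R[x]+R[g]\in\mathcal A_i$ for a set of $g$ of measure more than $\lambda$. By (4), $x\in B_{i+1}$.

Lemma 1 therefore gives $\gamma(B_{i+1})\ge\Lambda\gamma(B_i)$ for $i<m$. Since $\gamma(B_m)\le1$, the claim follows. ∎

Now take $\theta<J_p(0)$ and $q\le p$. Let $\mu_k$ be the number of $m\in\{0,\dots,p\}$ for which $R(\{1,\dots,k\})\notin\mathcal A_m$. Then $\mu_0=p+1$, the sequence is nonincreasing, and $J(\{1,\dots,q\})\le\theta$ exactly when $\mu_q=0$. Lemma 3 with $m=\mu_{k-1}-1$ gives

$$\mathbb P(\mu_{k-1}-\mu_k\ge j+1\mid g_1,\dots,g_{k-1})\le\Lambda^{-j},\qquad j\ge1.$$

(The event is empty if $j\ge\mu_{k-1}$.)

If $\mu_q=0$, then $\sum_{k=1}^q(\mu_{k-1}-\mu_k-1)_+\ge p-q+1$. So there are integers $j_1,\dots,j_q\ge0$ with sum $p-q+1$ such that $(\mu_{k-1}-\mu_k-1)_+\ge j_k$ for all $k$. There are $\binom p{q-1}$ such tuples, and each event has probability at most $\Lambda^{-(p-q+1)}$. Letting $\theta$ increase to $J_p(0)$, we obtain

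$$\mathbb P\bigl(J(\{1,\dots,q\})<J_p(0)\bigr)\le\binom p{q-1}\Lambda^{-(p-q+1)}. \tag{6}$$

This leads to the main bound.

**Theorem 1.** *Let $1\le q\le p\le N$, $L\ge q$ and $0<\lambda\le1/6$. For every $A$, $W$ and $\Psi$, the output $S$ of either version of Algorithm 1 satisfies*

$$\mathbb P\bigl(J(S)>J_q^*(L)\bigr)\le\mathbb P(\mathrm{Bin}(N,\lambda)<p)+\binom Lq\binom p{q-1}\Lambda^{-(p-q+1)} . \tag{7}$$

**Proof.** At each step, (3) holds on a set of measure at least $\lambda$. So $J(S)\le J_p(0)$, except with probability at most the first term of (7). For the greedy version this is Lemma 2(a). For the one-pass version it holds because each arrival is accepted with conditional probability at least $\lambda$ until $p$ have been accepted.

By (6) and a union bound, the second term bounds $\mathbb P(J^*_q(L)<J_p(0))$. ∎

**Corollary 1.** *The following hold for both versions, uniformly in $A$, $W$, $\Psi$ and the dimensions.*

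*(a) Fix $p\ge q$ and $\varepsilon>0$, and take $\lambda=(\ln N)/N$. If $q\le L\le N^{\kappa-\varepsilon}$, then $J(S)\le J_q^*(L)$ with high probability. In particular, $p=2q$ gives $J(S)\le J^*_q(N)$ with high probability.*

*(b) Let $q$ be arbitrary and let $M=N/q$ exceed a universal constant. Take*

$$\lambda=\frac{\ln M}{M},\qquad \eta=\frac{8\ln\ln M}{\ln M},\qquad p=\lfloor(2+\eta)q\rfloor .$$

*Then $J(S)\le J_q^*(N)$ with probability at least $1-2(\ln M)^{-q}$.*

**Proof.** (a) The first term of (7) tends to zero. For large $N$ we have $\Lambda\ge N/\ln^3N$, so the second term is at most $N^{-q\varepsilon+o(1)}$. When $p=2q$ we have $\kappa=1+1/q>1$.

(b) For large $M$ we have $\eta\le1$, $p\le3q$ and $\Lambda\ge M/\ln^3M\ge1$. By the Chernoff bound, the first term of (7) is at most $M^{-q/8}\le(\ln M)^{-q}$. Since $p-q+1\ge(1+\eta)q$, the second term is at most

$$\Bigl(8eM\,(M/\ln^3M)^{-(1+\eta)}\Bigr)^q\le\bigl(8e/\ln^2M\bigr)^q\le(\ln M)^{-q}.\qquad∎$$

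The candidates may also have adversarial means, unknown to the algorithm.

**Corollary 2.** *Fix $p\ge q$ and $0<\varepsilon<\kappa$. Let $c_i=\Psi(z_i+g_i)$, where the $z_i$ are deterministic and $\sup_i|z_i|^2=o(\ln N)$. Run the greedy version of Algorithm 1 on these candidates, using the functions (2) of the centered model with $\lambda=N^{-1+\alpha}$ and $\alpha=\varepsilon/(2\kappa)$. If $q\le L\le N^{\kappa-\varepsilon}$, then $J(S)\le J_q^*(L)$ with high probability.*

**Proof.** Let $\gamma_z$ be a standard Gaussian measure shifted by $z$. For every $r>1$, Hölder's inequality gives

$$\gamma_z(B)\le\gamma(B)^{1-1/r}e^{(r-1)|z|^2/2},$$

and the same holds with $\gamma$ and $\gamma_z$ exchanged. So the shifts change polynomially small probability bounds only by factors $N^{o(1)}$.

Given any fixed set of fewer than $p$ sensors, each other candidate satisfies the corresponding test (3) with probability at least $N^{-1+\alpha/2}$. The probability that some such set has no passing candidate is at most $pN^p(1-N^{-1+\alpha/2})^{N-p}\to0$. Hence $J(S)\le J_p(0)$ with high probability.

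By (6), the probability that $J^*_q(L)<J_p(0)$ is at most $L^qN^{-(1-\alpha)q\kappa+o(1)}\le N^{-q\varepsilon/2+o(1)}$. ∎

**Remark 1.** These proofs use only measurability, (1) and (5). They apply to any Borel criterion with values in $[0,\infty]$ that improves with the information matrix. Examples are the a posteriori error, the determinant and largest eigenvalue of the error covariance, and the LQG cost. They also apply to vector sensors with $R[g]=C(g)^TC(g)$, where $C$ is linear in $g$.

### C. Matching lower bound

We first show that sums of static estimation problems can be realized by stable systems. Let $\Psi_j:\mathbb R^d\to\mathbb R^{n_j}$ be finitely many linear maps, and let $\Omega_j\succeq0$ be $n_j\times n_j$ weights. Let $\Pi_{j,S}$ be the orthogonal projector onto $\operatorname{span}\{\Psi_jg_i:i\in S\}$, and define

$$F(S)=\sum_j\operatorname{tr}\bigl(\Omega_j(I-\Pi_{j,S})\bigr). \tag{8}$$

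**Lemma 4.** *For every integer $N'$ and every $\zeta>0$, there are a diagonal $A$ with entries in $(0,1)$, a diagonal $W\succ0$ and a matrix $\Psi$, with $n=\sum_jn_j$, such that with probability at least $1-\zeta$,*

$$F(S)\le J(S)\le F(S)+\zeta\qquad\text{for all }S\subseteq\{1,\dots,N'\}.$$

The proof is in Appendix C. We use the lemma to build a system on which the first $q-1$ choices are almost useless, whatever they are.

**Theorem 2.** *Fix $p\ge q\ge1$ and $\varepsilon>0$, and let $L=\lceil N^{\kappa+\varepsilon}\rceil$. There are $\beta>0$ and a dimension $n$ with the following property. For every large $N$ there are a stable diagonal $A$, a diagonal $W\succ0$ and a matrix $\Psi$ such that every greedy or one-pass algorithm selecting $p$ of the $N$ candidates has*

$$J(S)\ge N^\beta J_q^*(L)$$

*with probability $1-o(1)$. The $o(1)$ does not depend on the algorithm.*

For $q\ge2$ and $q\le p\le2q-2$ we have $\kappa<1$, so we may take $L=N$.

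**Proof.** Put $m=p-q+1$, and choose an integer $K>p$ with

$$(m+\varepsilon/4)(1-p/K)^2>m. \tag{9}$$

Let $D=K^2$, $\rho_1=N^{-(m+\varepsilon/2)/D}$ and $\rho_2=N^{-(m+\varepsilon/4)/D}$. Constants below are positive and independent of $N$.

For $1\le j\le K$, let $u_j\in\mathbb R^q$ be the unit vector along $(1,j,\dots,j^{q-1})$. These vectors have positive entries, and any $q$ of them form a basis. Write

$$g_i=(a_i,b_{i1},\dots,b_{iK}),\qquad a_i\in\mathbb R^q,\quad b_{ij}\in\mathbb R^K .$$

Take $\Psi_jg_i=(a_i,b_{ij})$, and let $\Omega_j$ be the projector onto $(u_j,0)$. Then

$$F(S)=\sum_{j=1}^K\ \min_{h\in\mathbb R^S}\Bigl(\bigl|u_j-\sum_{i\in S}h_ia_i\bigr|^2+\bigl|\sum_{i\in S}h_ib_{ij}\bigr|^2\Bigr).$$

*Step 1: the optimum is small.* Choose small disjoint balls around the $q$ coordinate vectors of $\mathbb R^q$. If they are small enough, any choice of one vector from each ball is a basis, and all coordinates of each $u_j$ in that basis lie in a fixed interval $[c_0,2]$.

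With high probability each ball contains at least $n_0=\lfloor c_1L\rfloor$ of the vectors $a_1,\dots,a_L$. Condition on the $a_i$ and keep $n_0$ indices from each ball. For a set $S$ with one kept index from each ball, write $u_j=\sum_{i\in S}h_{ji}a_i$ and put

$$Y_S=\Bigl(\sum_{i\in S}h_{ji}b_{ij}\Bigr)_{j\le K}\in\mathbb R^D .$$

Then $F(S)\le|Y_S|^2$. The coordinates of $Y_S$ are independent centered Gaussians with variances in $[c_0^2,4q]$. Hence $\mathbb P(|Y_S|\le\rho_1)\ge c\rho_1^D$.

If $S'\ne S$, some index of $S'$ lies outside $S$. Conditioning on the vectors of all other indices shows that

$$\mathbb P(|Y_{S'}|\le\rho_1\mid Y_S)\le C\rho_1^D .$$

Disjoint sets give independent vectors, and each $S$ meets at most $qn_0^{q-1}$ others. Let $Z$ count the sets with $|Y_S|\le\rho_1$. Since $L^q\ge N^{m+\varepsilon}$,

$$\mathbb EZ\ge cn_0^q\rho_1^D\to\infty,\qquad \frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac{1+Cqn_0^{q-1}\rho_1^D}{\mathbb EZ}\to0 .$$

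So with high probability some $q$-subset of $\{1,\dots,L\}$ has $F\le\rho_1^2$.

*Step 2: the selected set is not small.* Let $\mathcal B$ be the set of sequences $(g_1,\dots,g_p)$ with $F\le\rho_2^2$ and $|a_i|\le\ln N$ for all $i$. We bound its sections.

Fix $g_1,\dots,g_{q-1}$, and take a unit vector $e\in\mathbb R^q$ orthogonal to $a_1,\dots,a_{q-1}$. Any $q$ of the $u_j$ form a basis. So there is a constant $c_2$, independent of $e$, such that $|\langle u_j,e\rangle|\ge2c_2$ for at least $K-q+1$ indices $j$.

Consider such a $j$ and a sequence in the section. There is $h\in\mathbb R^p$ with

$$\Bigl|u_j-\sum_ih_ia_i\Bigr|\le\rho_2,\qquad\Bigl|\sum_ih_ib_{ij}\Bigr|\le\rho_2 .$$

For large $N$ we have $\rho_2\le c_2$. Taking the inner product of the first vector with $e$ gives

$$|(h_q,\dots,h_p)|\ge \frac{c_2}{\sqrt m\,\ln N}.$$

Project $b_{qj},\dots,b_{pj}$ onto a fixed subspace of dimension $K-q+1$ orthogonal to $b_{1j},\dots,b_{q-1,j}$. By the second inequality, one of the $m$ projections lies within $C\rho_2\ln N$ of the span of the others.

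Under Gaussian measure the projections are independent standard Gaussian vectors, and that span has codimension $K-p+1$. So the event has probability at most $(C'\rho_2\ln N)^{K-p+1}$. These events are independent for different $j$. Every section therefore has measure at most

$$\delta=(C'\rho_2\ln N)^{(K-p)^2}.$$

By (9), $(2N)^m\delta\to0$. With high probability all candidates, and any padding vectors, satisfy $|a_i|\le\ln N$. Padding can only lower $F$. So Lemma 2(b) gives $F(S)>\rho_2^2$ with high probability.

*Step 3: realization.* Apply Lemma 4 with $N'=\max(N,L)$ and $\zeta=\rho_1^2$. With high probability,

$$\frac{J(S)}{J_q^*(L)}\ge\frac{\rho_2^2}{2\rho_1^2}=\tfrac12N^{\varepsilon/(2D)} .$$

Take $\beta=\varepsilon/(4D)$. ∎

**Remark 2.** Corollary 1 and Theorem 2 identify $\kappa$ for every pair $p\ge q$. With no extra sensors, a greedy algorithm on $N$ candidates can be guaranteed to match exhaustive search only on $N^{1/q+o(1)}$ candidates. Each extra sensor raises this exponent by $1/q$, and it reaches one at $p=2q-1$.

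## V. EFFECT OF $|Q|$ ON THE MYOPIC ALGORITHM

For the myopic algorithm, a large catalogue can be harmful. In the example below it supplies sensors that barely see the important modes, and the algorithm prefers them.

**Theorem 3.** *For every large $N$ there are a stable diagonal $A$, a diagonal $W\succ0$ and a matrix $\Psi$, of dimensions depending on $N$, such that the following holds with high probability. For every $p\le N^{1/20}$, the set $S_p$ chosen by the myopic algorithm in $p$ steps satisfies*

$$J(S_p)\ge N^{1/20}\,J(\{1,2\}).$$

**Proof.** Put

$$t=\lfloor N^{1/16}\rfloor,\qquad m=t^3,\qquad K=t^4,\qquad s=t^{13},\qquad\theta=32/K .$$

Write $g=(a,\sqrt m\,b)$, with $a\in\mathbb R^2$ and $b\in\mathbb R^m$. For $1\le j\le K$, let $u_j$ be the unit vector at angle $\pi j/K$, and let $u_j^\perp$ be a unit normal to it. In (8) use the following terms.

- $\Psi_0g=(\sqrt s\,a,b)$, with $\Omega_0$ equal to $\theta$ times the projector onto the $b$-coordinates.
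- $\Psi_jg=(\sqrt t\langle u_j,a\rangle,\sqrt s\langle u_j^\perp,a\rangle,b)$, with $\Omega_j$ equal to $1/K$ times the projector onto the first coordinate.

Apply Lemma 4 with $N'=N$ and $\zeta=\theta/(8t)$.

*Step 1: the cost.* For $|S|\le t$, let $X_S$ have rows $a_i^T$, let $V_S$ be the Gram matrix of the $b_i$, and put $H_S=X_S^TV_S^{-1}X_S$. If $\Psi_jg=(Ma,b)$, the Woodbury identity shows that the leading $2\times2$ block of $I-\Pi_{j,S}$ is $(I+MH_SM^T)^{-1}$. Also $\operatorname{tr}(I-\Pi_{0,S})=m+2-|S|$. Hence

$$F(S)=\theta\bigl(m-|S|+f(H_S)\bigr)+1-G(H_S), \tag{10}$$

where

$$f(H)=2-\operatorname{tr}(I+sH)^{-1},\qquad G(H)=\frac1K\sum_{j=1}^K\frac{t\,\iota_j(H)}{1+t\,\iota_j(H)},$$

$$\iota_j(H)=\min_{z\in\mathbb R}\Bigl[(u_j+zu_j^\perp)^TH(u_j+zu_j^\perp)+z^2/s\Bigr].$$

Among sets of equal size, $F$ varies only through $\Phi=\theta f-G$. The function $G$ is nondecreasing in $H$, and the Sherman–Morrison formula gives $f(H+rr^T)-f(H)\le s|r|^2$. Therefore

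$$\Phi(H+rr^T)\le\Phi(H)+\theta s|r|^2. \tag{11}$$

Suppose that $\lambda_{\min}(H)\le1/s$, with unit eigenvector $e$. All but at most two indices $j$ have $|\langle u_j,e\rangle|\ge1/K$. For these, choosing $u_j+zu_j^\perp$ parallel to $e$ gives $\iota_j\le2K^2/s$. So

$$G(H)\le 2/K+2tK^2/s=4/K=\theta/8. \tag{12}$$

If in addition $\|H\|\ge1/s$, then $f(H)\ge1/2$ and $\Phi(H)\ge3\theta/8$. Thus

$$\lambda_{\min}(H)\le1/s\ \text{ and }\ \Phi(H)\le\theta/4\quad\Longrightarrow\quad\|H\|<1/s. \tag{13}$$

*Step 2: the candidates.* With high probability the conclusion of Lemma 4 holds, together with two further events.

(i) $|\langle b_i,b_l\rangle-1_{i=l}|\le1/(20t)$ for all $i,l\le N$. Each pair fails with probability at most $2e^{-cm/t^2}=2e^{-ct}$.

(ii) At least $t$ candidates have $|a_i|^2\le1/(64st)$. Their number is binomial with mean at least $t^2/256$.

*Step 3: the myopic choices.* Write $H_k=H_{S_k}$. We show by induction that, for $k\le t$,

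$$\|H_k\|\le1/s,\qquad\Phi(H_k)\le k\theta/(4t).$$

This is clear for $k=0$. Let $k<t$ and $S=S_k$. Block inversion shows that adding any sensor $i$ changes $H_S$ to $H_S+rr^T$, where

$$r=\frac{a_i-X_S^TV_S^{-1}w}{\sqrt{|b_i|^2-w^TV_S^{-1}w}},\qquad w=(\langle b_l,b_i\rangle)_{l\in S}.$$

By (i), $\|V_S-I\|\le1/20$ and $w^TV_S^{-1}w\le1/(300t)$. So the squared denominator is at least $1/2$, and

$$|X_S^TV_S^{-1}w|^2\le\|H_S\|\,w^TV_S^{-1}w\le1/(300st).$$

Some candidate from (ii) is still unselected. For it,

$$|r|^2\le\frac4{st}\Bigl(\frac1{64}+\frac1{300}\Bigr)\le\frac1{8st}.$$

By (11), this candidate would raise $\Phi$ by at most $\theta/(8t)$. The myopic choice is at least as good for $J$, and so at most $\zeta$ worse for $F$. Hence $\Phi(H_{k+1})\le\Phi(H_k)+\theta/(4t)$.

The matrix $H_{k+1}$ is a rank-one update of a $2\times2$ matrix, so $\lambda_{\min}(H_{k+1})\le\|H_k\|\le1/s$. Now (13) completes the induction.

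*Step 4: comparison.* By (10) and (12), $J(S_p)\ge1-4/K$ for all $p\le t$. On the other hand, $\iota_j(H)\ge\lambda_{\min}(H)$ and $f\le2$. With (i), this gives

$$J(\{1,2\})\le\theta m+\zeta+\frac1{t\,\lambda_{\min}(H_{\{1,2\}})}\le\frac1t\Bigl(33+\frac2{\sigma_{\min}(X_{\{1,2\}})^2}\Bigr).$$

The matrix $X_{\{1,2\}}$ is almost surely invertible, and its law does not depend on $N$. Since $t/N^{1/20}\to\infty$, the theorem follows. ∎

## VI. CONCLUSION AND FUTURE WORK

For Gaussian candidates, the deterioration with $|Q|$ reported in [1] has two separate causes in the worst case over systems. One is shared by all greedy algorithms, is measured exactly by the exponent $(p-q+1)/q$, and disappears when the budget is doubled. The other belongs to the myopic score and can persist with polynomially many sensors.

Three questions remain. We have not decided the critical case $p=2q-1$, $L=N$. The recursion (2) needs no knowledge of the actual candidates, but we have no polynomial-time method for evaluating it. Finally, the proof uses the rotation invariance of Gaussian measure, and other sensor distributions and correlated noises would need further ideas.

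## APPENDIX

### A. Proof of Lemma 1

Let $\delta=\gamma(B)>0$, and let $B^*$ be the set in the lemma. Define

$$h_t=U_t1_B,\qquad f_t=\lambda+h_t,\qquad w_t=|\nabla\ln f_t|^2,\qquad G=\int_0^\infty w_t\,dt .$$

For $t>0$ these functions of $x$ are smooth, and $\ln f_t$ takes values in an interval of length $\ell$. Note that $\ell>1$. We show that $G$ has substantial mass on $B^*$ and a small second moment.

*Step 1: first moments.* Let $\psi$ be convex with Lipschitz derivative on $[0,1]$. Gaussian integration by parts gives

$$\frac d{dt}\int\psi(h_t)\,d\gamma=-\int\psi''(h_t)|\nabla h_t|^2d\gamma .$$

In $L^2(\gamma)$, $h_t\to1_B$ as $t\to0$ and $h_t\to\delta$ as $t\to\infty$. Therefore

$$\int_0^\infty\!\!\int\psi''(h_t)|\nabla h_t|^2\,d\gamma\,dt=\delta\psi(1)+(1-\delta)\psi(0)-\psi(\delta).$$

The choice $\psi(h)=-\ln(\lambda+h)$ yields

$$\int G\,d\gamma=\ln(1+\delta/\lambda)-\delta\ell\le\delta/\lambda. \tag{14}$$

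Next take $\psi=0$ on $[0,\lambda]$, with $\psi'(\lambda)=0$ and $\psi''(h)=(\lambda+h)^{-2}$ for $h>\lambda$. The integrand is at most $w_t$ and vanishes outside $B^*$. Since $\delta\le\lambda\le1/6$,

$$\int_{B^*}G\,d\gamma\ge\delta\psi(1)\ge\delta\int_\lambda^{3\lambda}\frac{1-a}{(\lambda+a)^2}\,da\ge\frac\delta{8\lambda}. \tag{15}$$

*Step 2: three pointwise bounds.* Differentiating the Gaussian kernel gives

$$\nabla\ln f_t(x)=(e^{2t}-1)^{-1/2}\int g\,d\nu(g).$$

Here $\nu$ is the probability measure with density $f_0(e^{-t}x+\sqrt{1-e^{-2t}}g)/f_t(x)\le e^\ell$ relative to $\gamma$. For a unit vector $e$ and $a>0$, Jensen's inequality gives $a\int\langle e,g\rangle d\nu\le\ell+a^2/2$. So the mean of $\nu$ has norm at most $\sqrt{2\ell}$, and

$$w_t\le\ell/t. \tag{16}$$

Put $\epsilon=1/(4\ell)$ and let $0\le\tau\le\epsilon t$. The Gaussian Poincaré inequality and (16) give

$$U_\tau(f_t^2)-f_{t+\tau}^2\le2\tau\,U_\tau(f_t^2w_t)\le\tfrac12U_\tau(f_t^2).$$

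Thus $U_\tau(f_t^2)\le2f_{t+\tau}^2$. Also $\nabla f_{t+\tau}=e^{-\tau}U_\tau(f_t\nabla\ln f_t)$. By Cauchy–Schwarz,

$$w_{t+\tau}\le2\,U_\tau w_t\qquad(0\le\tau\le\epsilon t). \tag{17}$$

Finally, let $\mathcal L=\Delta-x\cdot\nabla$ be the generator of $U_t$. Then $\partial_s\ln f_s=\mathcal L\ln f_s+w_s$, so $\partial_sU_{\tau-s}\ln f_s=U_{\tau-s}w_s$. Integrating in $s$ gives, for every $\tau>0$,

$$\int_0^\tau U_{\tau-s}w_s\,ds\le\ell. \tag{18}$$

*Step 3: second moment.* With inner products in $L^2(\gamma)$,

$$\int G^2d\gamma=2\iint_{0<s<r}\langle w_s,w_r\rangle\,ds\,dr .$$

By (16), the region $\epsilon r\le s<r$ contributes at most $\ell\ln(4\ell)\int G\,d\gamma$ to the double integral.

In the region $s<\epsilon r$, substitute $r=(1+\epsilon)t-s$. The region becomes $s<\epsilon t$, the Jacobian is $1+\epsilon$, and $r-t=\epsilon t-s\in(0,\epsilon t)$. By (17) and the symmetry of the semigroup,

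$$\langle w_s,w_r\rangle\le2\langle U_{\epsilon t-s}w_s,\,w_t\rangle .$$

Integrate first in $s$, using (18). This region contributes at most $2(1+\epsilon)\ell\int G\,d\gamma\le3\ell\int G\,d\gamma$. With (14),

$$\int G^2d\gamma\le2\ell(3+\ln4\ell)\,\delta/\lambda .$$

Cauchy–Schwarz and (15) now give

$$\gamma(B^*)\ge\frac{\bigl(\int_{B^*}G\,d\gamma\bigr)^2}{\int G^2d\gamma}\ge\Lambda\delta .\qquad∎$$

### B. Proof of Lemma 2

Regard each candidate as a pair consisting of its vector and its label, with law $\nu=\gamma\otimes\mathrm{Unif}[0,1]$. Each step orders the pairs by score and then by label. Let $\mathcal E_k$ be the set of pairs that would have preceded the selected one at one of the first $k$ steps.

We claim that, given the first $k$ selections, the remaining pairs are i.i.d. with law $\nu$ conditioned on $\mathcal E_k^c$. This follows by induction. Given the first of several i.i.d. points in an order without ties, the others are i.i.d. and conditioned to come later.

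Moreover, given the earlier steps, $\nu(\mathcal E_k^c)/\nu(\mathcal E_{k-1}^c)$ is distributed as the maximum of $N-k+1$ independent uniform variables. So $\nu(\mathcal E_p)$ is distributed as the $p$-th smallest of $N$ independent uniforms. Hence

$$\mathbb P(\nu(\mathcal E_p)\ge\lambda)=\mathbb P(\mathrm{Bin}(N,\lambda)<p)\qquad(0<\lambda<1).$$

(a) If a selected sensor misses its threshold, every pair that meets that threshold belongs to $\mathcal E_p$. Then $\nu(\mathcal E_p)\ge\lambda$.

(b) On the event $\nu(\mathcal E_{k-1})\le1/2$, a union bound shows that the $k$-th selected vector lies in a set $B$ with conditional probability at most $2N\gamma(B)$. Apply this successively for $k=q,\dots,p$, and add the probability that $\nu(\mathcal E_p)>1/2$.

For a one-pass algorithm, condition on everything up to the previous acceptance. The next vector is one of at most $N+1\le 2N$ fresh Gaussian vectors, including the padding. The same conditional bound therefore holds. ∎

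### C. Proof of Lemma 4

Number the maps $j=1,\dots,K$. By rotating each $\Psi_j$, we may assume that $\Omega_j$ is diagonal. Put $D_j=(\Omega_j+\frac{\zeta}{2n}I)^{1/2}$, and let $F'$ be (8) with weights $D_j^2$. Then $F\le F'\le F+\zeta/2$.

For $0<\eta<1$, let $\rho_j=1-\eta^{2j}$. Let $\xi_j(k)\in\mathbb R^{n_j}$ be independent stationary Gaussian processes with

$$\mathbb E\,\xi_j(k)\xi_j(l)^T=\rho_j^{|k-l|}I .$$

Take the state $x=(D_j\xi_j)_j$ and the sensors $c_i=(D_j^{-1}\Psi_jg_i)_j$. Then $A$ has blocks $\rho_jI$ and $W$ has blocks $(1-\rho_j^2)D_j^2$. The measurements are

$$y^i_k=\sum_jz^i_j(k)+v^i_k,\qquad z^i_j(k)=\langle\Psi_jg_i,\xi_j(k)\rangle .$$

Fix the $g_i$ and $S$. Since $A$ is stable, $J(S)$ is the least mean-square error in estimating $x_0$ from the measurements at negative times. The vectors $(I-\Pi_{j,S})\xi_j(0)$ are independent of these measurements and of the vectors $\Pi_{j,S}\xi_j(0)$. Hence $J(S)\ge F'(S)$.

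For the upper bound, average $y^i$ over the last $\lceil\eta^{-(2j-1)}\rceil$ negative times, and let $\eta\to0$. The measurement noise and the components $z^i_l$ with $l<j$ have correlation times much shorter than this window, so their averages tend to zero in mean square. The components with $l\ge j$ have much longer correlation times, so their averages differ from $z^i_l(0)$ by terms that tend to zero in mean square.

The average thus estimates $\sum_{l\ge j}z^i_l(0)$ with vanishing error. Differences of these averages recover each $z^i_j(0)$, and fixed linear combinations recover each $\Pi_{j,S}\xi_j(0)$. So $J(S)\to F'(S)$ for every fixed set of candidates.

There are finitely many $S\subseteq\{1,\dots,N'\}$, and pointwise convergence implies convergence in probability. A small enough $\eta$ therefore proves the lemma. ∎
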